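# BRANCH AND BOUND FOR ROBUST STABILITY WITH SHARP COMPLEXITY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of certifying, with tolerance $\epsilon$, the worst-case spectral abscissa of a well-posed system with $n$ states and $m$ real uncertain parameters. Ravanbod, Noll and Apkarian proved that branch and bound terminates, without a rate. We give a variant which, for small $\epsilon$, stops after at most $2(14nL/\epsilon)^m$ eigenvalue computations, whatever the Jordan structure. The constant $L$ is supplied to the algorithm and can be obtained from norm bounds. For $n\geqslant3$ this count is optimal, up to a factor depending only on $m$, among deterministic methods which see only local information on the abscissa. The order $\epsilon^{-m}$ is also attained without knowledge of $L$, by a test based on one $H_\infty$-norm. In contrast, for $m,n\geqslant 2$ and repeated parameters, pruning by the frequency-wise $\mu$-upper bound has worst-case order exactly $\epsilon^{-mn/2}$.

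**Keywords.** Branch and bound · parametric robustness · minimum stability degree · complexity · Harnack inequality · $\mu$-upper bound

## 1. Introduction

A linear model whose coefficients are known only within intervals can be trusted only if it is stable for all their values. The natural measure of this robustness is the worst-case spectral abscissa $\alpha^*$ over the parameter box. Its computation is NP-hard [6]. Local optimization often finds $\alpha^*$ quickly, and most of the effort goes into certifying that no worse parameter exists. Here we ask how large this effort has to be.

Branch and bound methods for robust stability go back to De Gaston and Safonov [9], Sideris and Peña [20], and Balakrishnan *et al.* [1]. The work closest to ours is that of Ravanbod, Noll and Apkarian [19]. Their Theorem 1 states that every consistent pruning test leads to finite termination with error at most $\epsilon$. The proof uses uniform continuity of the abscissa. Near a defective eigenvalue the abscissa may be only Hölder continuous with exponent $1/n$, so this argument calls for boxes of size $\epsilon^n$, that is, for about $\epsilon^{-mn}$ boxes. We know of no earlier bound for these algorithms whose exponent is independent of $n$.

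Two other approaches should be mentioned. Oishi [18] bounds the subdivision error for a fixed robust semidefinite program, whereas here the Lyapunov inequality changes with $\epsilon$ and may degenerate as $\epsilon\to0$. For rational data and fixed $m$, the symbolic methods of real algebraic geometry [4] run in time polynomial in $\log(1/\epsilon)$. They are of a different nature, and our lower bounds do not apply to them.

We replace finite termination by explicit bounds, and determine how far they can be improved.

- A test using one eigenvalue computation per box needs at most $2(14nL/\epsilon)^m$ boxes, in any order of exploration (Theorem 1).
- With breadth-first exploration, a class of pruning tests in the sense of [19] needs $O(\epsilon^{-m})$ boxes (Theorem 2). It contains an explicit test for every uncertainty structure.
- For $m,n\geqslant2$, the worst-case order for the frequency-wise $\mu$-upper bound is $\epsilon^{-mn/2}$. The lower estimate applies to all three $\mu$-based tests of [19] (Theorem 3).
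- For fixed $m$, $n\geqslant3$ and small $\epsilon$, the order $(nL/\epsilon)^m$ is optimal among deterministic methods using only local information on the abscissa (Theorem 4).

There are three ingredients. Firstly, we bisect in the Chebyshev angles $\theta_i=\arccos\delta_i$. Secondly, we prove that in these variables the abscissa satisfies a Lipschitz estimate *at its global maximizers*, with a constant linear in $n$. Thirdly, a test need only be correct on boxes which contain a global maximizer. This last principle is the quasi branch and bound of Dym and Kovalsky [11, 10], see also Munos [16]. The new point is that it applies to the abscissa with no regularity assumption on the eigenvalues. Our estimate is akin to Bronshtein's theorem on hyperbolic polynomials [7] and to the resolvent bound of Davies and Simon [8]. In both, a global constraint turns an exponent $1/n$ into the exponent 1.

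Section 2 fixes the setting. Section 3 contains the estimates for the abscissa and the algorithm. The termination bounds are proved in section 4, and specific pruning tests are analyzed in section 5. Optimality is the subject of section 6.

## 2. Problem setting

Let $A,B,C,D$ be real matrices, and consider
$$\dot x=Ax+Bp,\qquad q=Cx+Dp,\qquad p=\Delta q,\qquad \Delta=\operatorname{diag}[\delta_1I_{r_1},\dots,\delta_mI_{r_m}], \tag{1}$$
with $x\in\mathbb R^n$ and $r=r_1+\dots+r_m$. The system is *well-posed* at $\delta\in\mathbb C^m$ if $I-D\Delta$ is invertible, and then $A(\delta)=A+B\Delta(I-D\Delta)^{-1}C$. We assume throughout that (1) is well-posed on $[-1,1]^m$. With $\alpha$ denoting the largest real part of an eigenvalue, the problem is to compute
$$\alpha^*=\max\{\alpha(A(\delta)):\delta\in[-1,1]^m\}. \tag{2}$$
We write $j=\sqrt{-1}$, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm. Arithmetic is assumed exact.

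For $z\in\mathbb C^m$ put $\cos z=(\cos z_1,\dots,\cos z_m)$ and
$$a(z)=\alpha(A(\cos z)),\qquad S_h=\{z\in\mathbb C^m:|\operatorname{Im}z|_\infty\leqslant h\}.$$
Then $\alpha^*$ is the maximum of $a$ over $[0,\pi]^m$, and also over $\mathbb R^m$.

**Definition 1.** A pair $(h,L)$ with $0<h\leqslant1$ and $L>0$ is *admissible* if (1) is well-posed on $\cos S_h$ and
$$a(z)-a(\theta)\leqslant Lh\qquad\text{for all }z\in S_h,\ \theta\in\mathbb R^m .$$

This limits only the range of $a$, not its modulus of continuity. Admissible pairs always exist.

**Lemma 1.** *Suppose $\|(I-D\Delta)^{-1}\|\leqslant\chi$ on $[-1,1]^m$. If $0<h\leqslant1$, $4\chi\|D\|h\leqslant1$, $L>0$ and $Lh\geqslant2\|A\|+8\chi\|B\|\|C\|$, then $(h,L)$ is admissible.*

*Proof.* For $z\in S_h$ we have $|\cos z_i|\leqslant2$ and $|\cos z_i-\cos\operatorname{Re}z_i|\leqslant e^h-1\leqslant2h$. A Neumann series gives $\|(I-D\Delta)^{-1}\|\leqslant2\chi$ at $\delta=\cos z$. Hence $|a(z)|\leqslant\|A(\cos z)\|\leqslant\|A\|+4\chi\|B\|\|C\|$. □

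If $\|D\|<1$, and in particular in the affine case $D=0$, one may take $\chi=(1-\|D\|)^{-1}$. In general $\chi$ is a certificate of well-posedness, to be computed once and independently of $\epsilon$. From now on an admissible pair is fixed.

## 3. Worst case spectral abscissa

**3.1. Complex parameters.** The first step is a convexity argument of a classical kind. Compare the subharmonicity of the spectral radius [21] and the use of tube theorems for hyperbolic equations [5].

**Lemma 2.** *For every $z\in S_h$ we have $a(z)\leqslant\alpha^*+L|\operatorname{Im}z|_\infty$.*

*Proof.* Write $z=\theta+jyv$ with $\theta,v\in\mathbb R^m$, $|v|_\infty=1$ and $0\leqslant y\leqslant h$. For $\tau>0$ put
$$E_\tau(w)=\exp\big(\tau A(\cos(\theta+wv))\big),\qquad 0\leqslant\operatorname{Im}w\leqslant h .$$
This function is holomorphic, and it is bounded because $\cos S_h$ is compact.

Fix $\eta>0$. On a compact set of matrices $M$ with $\alpha(M)\leqslant\beta$, Cauchy's formula gives $\|e^{\tau M}\|\leqslant C_\eta e^{\tau(\beta+\eta)}$, with $C_\eta$ independent of $M$ and $\tau$. We apply this with $\beta=\alpha^*$ on the line $\operatorname{Im}w=0$, and with $\beta=\alpha^*+Lh$ on the line $\operatorname{Im}w=h$. The three lines theorem yields
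$$e^{\tau a(z)}\leqslant\|E_\tau(jy)\|\leqslant C_\eta\, e^{\tau(\alpha^*+Ly+\eta)} .$$
Take logarithms, divide by $\tau$, and let $\tau\to\infty$ and then $\eta\to0$. □

**3.2. Two consequences of Harnack's inequality.** Let $\lambda_1(z),\dots,\lambda_n(z)$ be the eigenvalues of $A(\cos z)$. For $\operatorname{Re}s>a(z)$ define
$$U(s,z)=\operatorname{Re}\operatorname{tr}\big(sI-A(\cos z)\big)^{-1}=\sum_{k=1}^n\operatorname{Re}\frac1{s-\lambda_k(z)} .$$
Every term is positive, and
$$0<U(s,z)\leqslant\frac n{\operatorname{Re}s-a(z)}. \tag{3}$$
Unlike the norm of the resolvent, $U$ is thus insensitive to Jordan blocks. Moreover, $U(s,\cdot)$ is the real part of a holomorphic function. It is therefore positive and harmonic on every piece of a complex line on which $a<\operatorname{Re}s$, and Lemma 2 supplies such pieces.

**Proposition 1.** *Let $\theta^*\in\mathbb R^m$ satisfy $a(\theta^*)=\alpha^*$. Then*
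$$\alpha^*-a(\theta)\leqslant\frac{\pi e}2\,nL\,|\theta-\theta^*|_\infty\qquad\text{for every }\theta\in\mathbb R^m. \tag{4}$$

*Proof.* Let $\rho=|\theta-\theta^*|_\infty>0$ and $t=\pi L\rho/2$. If $t>Lh$, then $\alpha^*-a(\theta)\leqslant Lh<t$ and we are done. Suppose $t\leqslant Lh$.

Choose an eigenvalue $\lambda^*$ of $A(\cos\theta^*)$ with real part $\alpha^*$, and put $s=\lambda^*+t$ and $v=(\theta-\theta^*)/\rho$. By Lemma 2,
$$u(w)=U(s,\theta^*+wv)$$
is positive and harmonic in the strip $|\operatorname{Im}w|<t/L=\pi\rho/2$. The term belonging to $\lambda^*$ shows that $u(0)\geqslant1/t$.

The map $w\mapsto e^{w/\rho}$ sends this strip conformally onto the right half-plane, and the points $0,\rho$ to $1,e$. Harnack's inequality in the half-plane gives $u(\rho)\geqslant u(0)/e$. Together with (3),
$$\frac1{et}\leqslant u(\rho)\leqslant\frac n{t+\alpha^*-a(\theta)} .$$
Hence $\alpha^*-a(\theta)\leqslant ent$, which is (4). □

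**Remark 1.** The function $a$ need not be Lipschitz at other points. For instance, the companion matrix of $s^n-\delta$ has abscissa $\delta^{1/n}$ for $\delta\geqslant0$. The angles are also needed. For the companion matrix of $s^2-(\delta-1+\eta^2)$ with $0<\eta\leqslant1$, the pair $(1,2)$ is admissible. Yet the abscissa drops from $\alpha^*=\eta$ at $\delta=1$ to $0$ at $\delta=1-\eta^2$.

The second consequence says that a stability margin at one real point persists on a complex neighborhood of proportional size.

**Proposition 2.** *Let $0<\epsilon\leqslant Lh$ and $\gamma\geqslant\alpha^*$, and let $c\in\mathbb R^m$ satisfy $a(c)\leqslant\gamma-\epsilon$. Then every $z\in\mathbb C^m$ with $|z-c|_\infty\leqslant\epsilon/(6nL)$ lies in $S_h$ and satisfies $a(z)<\gamma$.*

*Proof.* Put $\sigma=\epsilon/(6nL)$, so that $2\sigma\leqslant h$. Suppose $A(\cos z)$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\geqslant\gamma$, and let $s=\gamma+2L\sigma+j\operatorname{Im}\zeta$. By Lemma 2, $u(w)=U(s,c+w(z-c))$ is positive and harmonic for $|w|<2$, and $0<s-\zeta\leqslant2L\sigma$. Thus $u(1)\geqslant1/(2L\sigma)=3n/\epsilon$, while $u(0)<n/\epsilon$ by (3). This contradicts Harnack's inequality $u(1)\leqslant3u(0)$. □

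**3.3. Subproblems and tests.** A subproblem is a box $\Theta\subset[0,\pi]^m$. Its *radius* $\rho$ is half its longest edge, and its center is denoted by $c$. The image $\mathbf\Delta=\cos\Theta$ is an axis-parallel subbox of $[-1,1]^m$. Decisions are made at the level $\gamma=\underline\alpha+\epsilon$, where $\underline\alpha$ is the best value found so far.

Following [19, Definition 1], a *pruning test* is a procedure which prunes $\mathbf\Delta$ at level $\gamma$ only if $\alpha(A(\delta))\leqslant\gamma$ for all $\delta\in\mathbf\Delta$. Proposition 1 suggests a different procedure, the *center test*:
$$\mathscr P_{\rm c}:\qquad\text{prune if}\quad a(c)+\tfrac{\pi e}2\,nL\rho\leqslant\gamma. \tag{5}$$
It need not be a pruning test in the above sense. It is, however, correct on every box which contains a global maximizer.

---

**Algorithm 1.** Branch and bound for (2) in the angle variables.

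*Parameters:* tolerance $\epsilon>0$, a test $\mathscr P$, and a ranking rule.

1. **Initialize.** Put $\mathscr L=\{[0,\pi]^m\}$ and $\underline\alpha=-\infty$.
2. **Select.** Remove the first-ranked box $\Theta$ from $\mathscr L$.
3. **Lower bound.** Compute $a(c)$, and update $\underline\alpha\leftarrow\max\{\underline\alpha,a(c)\}$ and the incumbent. Optionally, improve both by a local solver for (2).
4. **Test.** Apply $\mathscr P$ at level $\gamma=\underline\alpha+\epsilon$. If it does not prune, halve a longest edge of $\Theta$ and add both halves to $\mathscr L$.
5. **Loop.** If $\mathscr L\neq\emptyset$, go to step 2. Otherwise return $\underline\alpha$ and the incumbent.

---

One pass through steps 2–4 is an *evaluation*. The ranking is *breadth-first* if it always selects a box of least depth in the tree.

## 4. Convergence and complexity

A box at depth $d$ has radius $\frac\pi2\,2^{-\lfloor d/m\rfloor}$. This gives the following count.

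**Lemma 3.** *Let $0<\rho_0\leqslant\pi/2$. If every evaluated box of radius at most $\rho_0$ is pruned, then Algorithm 1 stops after fewer than $2(\pi/\rho_0)^m$ evaluations.*

*Proof.* Let $k\geqslant0$ be minimal with $\frac\pi22^{-k}\leqslant\rho_0$. Then $2^k<\pi/\rho_0$. The tree has depth at most $km$, hence fewer than $2\cdot2^{km}$ nodes. □

**4.1. Complexity for the center test.** Our main result is the following.

**Theorem 1.** *Let $(h,L)$ be admissible and $0<\epsilon\leqslant Lh$. With the test $\mathscr P_{\rm c}$ and any ranking, Algorithm 1 stops after at most*
$$2\left(\frac{14\,nL}\epsilon\right)^m$$
*evaluations, and returns an incumbent whose value satisfies $\alpha^*-\epsilon\leqslant\underline\alpha\leqslant\alpha^*$. The same holds if additional boxes are discarded by any pruning test.*

*Proof.* 1) After step 3 we have $a(c)\leqslant\gamma-\epsilon$. So (5) holds whenever $\rho\leqslant\rho_0:=2\epsilon/(\pi enL)$. Since $\pi^2e/2<14$, Lemma 3 gives the count.

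2) On exit the pruned boxes cover $[0,\pi]^m$, so one of them contains a global maximizer $\theta^*$. Let $\gamma$ be the level at which it was pruned. If (5) was responsible, then Proposition 1 gives $\alpha^*\leqslant a(c)+\frac{\pi e}2nL\rho\leqslant\gamma$. If a pruning test was responsible, then $\alpha^*\leqslant\gamma$ by definition. As $\underline\alpha$ never decreases, $\alpha^*\leqslant\underline\alpha+\epsilon$ on exit. Finally $\underline\alpha\leqslant\alpha^*$, because $\underline\alpha$ is attained at the incumbent. □

**Remark 2.** Without the local solver, an evaluation consists of forming $A(\cos c)$ and computing its eigenvalues. No scalings or frequency searches are involved, and the repetitions $r_i$ influence the count only through $L$. The proof applies unchanged to any matrix family which is holomorphic near $\cos S_h$ and satisfies the inequality of Definition 1.

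**4.2. Complexity for $\kappa$-consistent tests.** One may prefer a method which does not need $L$ and which certifies each box by itself. For a box $\mathbf\Delta$ with midpoint $\bar\delta$ and half-widths $\ell_1,\dots,\ell_m$, and for $\kappa\geqslant1$, put
$$\mathbf\Delta_\kappa=\{\delta\in\mathbb C^m:|\delta_i-\bar\delta_i|\leqslant\kappa\ell_i,\ i=1,\dots,m\}.$$

**Definition 2.** A pruning test is *$\kappa$-consistent* if it prunes $\mathbf\Delta$ at level $\gamma$ whenever
$$\text{(1) is well-posed and }\alpha(A(\delta))<\gamma\text{ at every }\delta\in\mathbf\Delta_\kappa. \tag{6}$$

This is a quantitative form of the consistency of [19, Definition 2], which it implies by uniform continuity.

**Lemma 4.** *Let $0<\epsilon\leqslant Lh$ and $\kappa\geqslant1$. Run Algorithm 1 breadth-first with any pruning test. Then (6) holds in step 4 for every box of radius*
$$\rho\leqslant\rho_\kappa:=\frac{\epsilon}{24(\kappa+1)nL}.$$

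*Proof.* 1) We first show that $\gamma\geqslant\alpha^*$. Let $\theta^*\in[0,\pi]^m$ be a global maximizer. If it lies in a box pruned earlier, the claim is clear. Otherwise it lies in the current box or in a box of $\mathscr L$. That box is at least as deep as the current one, which is not the root because $\rho_\kappa<\pi/2$. Its parent has been evaluated, contains $\theta^*$, and has radius at most $2\rho$. Proposition 1 gives $\alpha^*\leqslant\underline\alpha+\pi enL\rho\leqslant\gamma$.

2) Let $\delta\in\mathbf\Delta_\kappa$. If $[c_i-\rho_i,c_i+\rho_i]$ is the $i$th edge of $\Theta$, then $\ell_i=\sin c_i\sin\rho_i$, where $\sin c_i>0$. Since $\cos c\in\mathbf\Delta$, it follows that
$$|\delta_i-\cos c_i|\leqslant(\kappa+1)\ell_i\leqslant(\kappa+1)\rho\sin c_i .$$
Label the roots $\xi,\xi^{-1}$ of $X^2-2\delta_iX+1$ so that $\operatorname{Im}\xi^{-1}\leqslant0$. Then $|e^{jc_i}-\xi^{-1}|\geqslant\sin c_i$, and
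$$|e^{jc_i}-\xi|\,|e^{jc_i}-\xi^{-1}|=2|\cos c_i-\delta_i| .$$
Hence $|\xi e^{-jc_i}-1|\leqslant2(\kappa+1)\rho\leqslant\frac12$. Using the principal logarithm we can write $\xi=e^{jz_i}$ with $|z_i-c_i|\leqslant4(\kappa+1)\rho\leqslant\epsilon/(6nL)$. Then $\delta_i=\cos z_i$.

3) Step 3 of the algorithm ensures $a(c)\leqslant\gamma-\epsilon$. By 1) and 2), Proposition 2 applies to $z$ and proves (6). □

**Theorem 2.** *Let $0<\epsilon\leqslant Lh$. With a $\kappa$-consistent pruning test and breadth-first ranking, Algorithm 1 stops after at most*
$$2\left(\frac{76(\kappa+1)\,nL}\epsilon\right)^m$$
*evaluations, with $\alpha^*-\epsilon\leqslant\underline\alpha\leqslant\alpha^*$. The admissible pair $(h,L)$ need not be known.*

*Proof.* Combine Lemmas 3 and 4, noting that $24\pi<76$. Correctness follows as in Theorem 1. □

## 5. Evaluation procedures

We use the loop transformation of [1]. For a box $\mathbf\Delta$ let $K=\operatorname{diag}[\bar\delta_iI_{r_i}]$ and $F=\operatorname{diag}[\ell_iI_{r_i}]$. The substitution
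$$p=Kq+F^{1/2}\widetilde p,\qquad\widetilde q=F^{1/2}q \tag{7}$$
turns $(A,B,C,D)$ into
$$\begin{aligned}\widetilde A&=A(\bar\delta),&\widetilde B&=B(I-KD)^{-1}F^{1/2},\\ \widetilde C&=F^{1/2}(I-DK)^{-1}C,&\widetilde D&=F^{1/2}D(I-KD)^{-1}F^{1/2}.\end{aligned}$$
Put $\widetilde M(s)=\widetilde C(sI-\widetilde A)^{-1}\widetilde B+\widetilde D$.

Let $\delta_i=\bar\delta_i+\ell_iw_i$ and $W=\operatorname{diag}[w_iI_{r_i}]$. Then (1) is well-posed at $\delta$ if and only if $I-\widetilde DW$ is invertible. In that case $A(\delta)$ equals $\widetilde A(w):=\widetilde A+\widetilde BW(I-\widetilde DW)^{-1}\widetilde C$. The two Schur complements of
$$\begin{bmatrix}sI-\widetilde A&-\widetilde BW\\-\widetilde C&I-\widetilde DW\end{bmatrix} \tag{8}$$
give
$$f(s,w):=\det\big(I-\widetilde M(s)W\big)=\det(I-\widetilde DW)\,\frac{\det(sI-\widetilde A(w))}{\det(sI-\widetilde A)} . \tag{9}$$
Under (6), the polynomial $f(s,\cdot)$ therefore has no zeros in $|w|_\infty\leqslant\kappa$ when $\operatorname{Re}s\geqslant\gamma$. We exploit this through an elementary estimate of the type used in [3].

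**Lemma 5.** *Let $g$ be a polynomial of total degree at most $r$, with $g(0)=1$ and no zeros in $|w|_\infty\leqslant\kappa$. Then $|g(w)-1|\leqslant e^{r|w|_\infty/\kappa}-1$ for all $w\in\mathbb C^m$, and $\sum_i|\partial_ig(0)|\leqslant r/\kappa$.*

*Proof.* For fixed $w$ we can factor $g(\tau w)=\prod_{k=1}^r(1+b_k\tau)$ with $|b_k|\leqslant|w|_\infty/\kappa$. Setting $\tau=1$ gives the first claim. Differentiating at $\tau=0$ and maximizing over $|w|_\infty\leqslant1$ gives the second. □

**5.1. Evaluation based on the determinant.** Expand $f(s,w)=1+\sum_{\nu\neq0}f_\nu(s)w^\nu$, where $0\leqslant\nu_i\leqslant r_i$, and write $|\nu|=\sum_i\nu_i$. In the spirit of the zero exclusion methods [9, 20], we define
$$\mathscr P_{\det}:\qquad\text{prune if}\quad\alpha(\widetilde A)<\gamma\quad\text{and}\quad\sup_{\operatorname{Re}s\geqslant\gamma}\ \sum_{\nu\neq0}(2m)^{|\nu|}|f_\nu(s)|^2<1 .$$
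By (8), the $f_\nu$ are proper rational functions with the common denominator $\det(sI-\widetilde A)$. The test thus bounds the $H_\infty$-norm of one system with $n$ states, one input, and $\prod_i(r_i+1)-1$ outputs.

**Proposition 3.** *$\mathscr P_{\det}$ is a pruning test, and it is $\kappa$-consistent with $\kappa=2r\sqrt{2m}$.*

*Proof.* We have $\sum_{\nu\neq0}(2m)^{-|\nu|}\leqslant(1-\frac1{2m})^{-m}-1\leqslant1$. If the test prunes, the Cauchy–Schwarz inequality gives $|f(s,w)-1|<1$ for $|w|_\infty\leqslant1$ and $\operatorname{Re}s\geqslant\gamma$. By (9), $\alpha(A(\delta))<\gamma$ on $\mathbf\Delta$.

Now suppose (6) holds. Then $\alpha(\widetilde A)<\gamma$. For $\operatorname{Re}s\geqslant\gamma$, Lemma 5 gives $|f(s,w)-1|\leqslant\sqrt e-1$ on the torus $|w_1|=\dots=|w_m|=\sqrt{2m}$. By Parseval's identity, the sum in the test is at most $(\sqrt e-1)^2<1$. □

**5.2. Evaluations based on $\mu$-upper bounds.** The bound of Fan, Tits and Doyle [12] asks for Hermitian matrices $\mathcal D\succ0$ and $\mathcal G$, block-diagonal with block sizes $r_i$, such that
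$$M^H\mathcal DM+j(\mathcal GM-M^H\mathcal G)-\mathcal D\prec0,\qquad M=\widetilde M(\gamma+j\omega). \tag{10}$$
Its least conservative use is the idealized test
$$\mathscr P_{DG}:\qquad\text{prune if }\alpha(\widetilde A)<\gamma\text{ and (10) is solvable for each }\omega\geqslant0\text{ separately}.$$

The three tests of [19, section 5] all produce solutions of (10). The test $\mathscr P_{\widetilde\mu}$ uses $\mathcal D=I$ and $\mathcal G=0$, and $\mathscr P_{\widehat\mu}$ optimizes over the scalings. For $\mathscr P_{\rm LMI}$, which is based on [13], take the convex combination of the two endpoint inequalities which corresponds to $\omega$, and restrict it to the pairs $(x,\widetilde p)$ with $(\gamma+j\omega)x=\widetilde Ax+\widetilde B\widetilde p$. The slack terms vanish, and (10) remains.

The conservatism of (10) is described by non-commuting parameters $X=\operatorname{diag}[I_{r_i}\otimes X_i]$. When they occur, we write $M$ for $M\otimes I$, and likewise for the other matrices.

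**Lemma 6.** *If (10) holds and the $X_i$ are Hermitian matrices of a common size with $\|X_i\|\leqslant1$, then $\widetilde q=M\widetilde p$ and $\widetilde p=X\widetilde q$ imply $\widetilde p=0$.*

*Proof.* The matrix $X$ commutes with $\mathcal D$ and $\mathcal G$. So the quadratic form in (10) takes the value $\widetilde q^H(\mathcal D-X\mathcal DX)\widetilde q\geqslant0$ at $\widetilde p$. □

For scalar $X_i$, this and (9) show that if $\mathscr P_{DG}$ prunes, then none of the real matrices $A(\delta)$, $\delta\in\mathbf\Delta$, has an eigenvalue on the line $\operatorname{Re}s=\gamma$. Since $\mathbf\Delta$ is connected and $\alpha(\widetilde A)<\gamma$, the procedure $\mathscr P_{DG}$ is a pruning test.

In the other direction we use a known result: the structured singular value for operator-valued parameters equals the diagonal scaling bound. We need it in the following form.

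**Lemma 7.** (Ball, Groenewald and ter Horst [2]). *Let $M\in\mathbb C^{r\times r}$. Suppose $I-MX$ is invertible for all operators $X_1,\dots,X_m$ on $\ell^2$ with $\|X_i\|\leqslant2$. Then $\|SMS^{-1}\|<1$ for some invertible block-diagonal $S$ with block sizes $r_i$.*

In that case (10) holds with $\mathcal D=S^HS$ and $\mathcal G=0$.

**Theorem 3.** *In (a) and (b), run Algorithm 1 breadth-first with $\mathscr P_{DG}$ on a fixed system, and let $\epsilon\to0$.*

*(a) If all $r_i=1$, then $\mathscr P_{DG}$ is $\kappa$-consistent with $\kappa$ depending only on $m$. The number of evaluations is $O(\epsilon^{-m})$.*

*(b) For arbitrary $r_i$ and $n\geqslant2$, the number of evaluations is $O(\epsilon^{-mn/2})$.*

*(c) For all $m,n\geqslant2$ there is a system with all $r_i=2$ and $\alpha(A(\delta))\equiv-1$ which has the following property. For every $\epsilon>0$, any cover of $[-1,1]^m$ by subboxes which $\mathscr P_{DG}$ prunes at level $-1+\epsilon$ has at least $(\sqrt2\,\epsilon)^{-mn/2}$ members. If $n>m$, there is also such a system with $D=0$ for which the bound is $(\sqrt2\,\epsilon)^{-m(n-m+1)/2}$.*

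*Proof of (a).* We need that the gap between the complex $\mu$ and its upper bound is finite for fixed $m$. This is known, see [15], and we include a short argument. For $M\in\mathbb C^{m\times m}$ let $\beta(M)=\inf\|SMS^{-1}\|$, taken over positive diagonal $S$. By (9), it suffices to find $\kappa$ such that $\beta(M)<1$ whenever $\det(I-MW)$ has no zeros in $|w|_\infty\leqslant\kappa$.

Suppose there is none. Then there are matrices $M_k$ with $\beta(M_k)\geqslant1$ whose determinants have no zeros in $|w|_\infty\leqslant k$. Dividing by $\beta(M_k)$ and applying a diagonal similarity preserves the latter property. So we may assume $\beta(M_k)=1$, $\|M_k\|\leqslant2$ and, along a subsequence, $M_k\to M$. By Lemma 5, $\det(I-MW)\equiv1$, so all principal minors of $M$ vanish.

The directed graph of $M$ is then acyclic, because a shortest cycle has no chords and would give a nonzero principal minor. Thus $M$ is strictly triangular after a permutation, and $\|SMS^{-1}\|<\frac12$ for some positive diagonal $S$. This contradicts $\beta(M_k)=1$ for large $k$. The count follows from Theorem 2.

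*Proof of (b).* All constants below depend only on the system. Let $\kappa=8r$ and $\epsilon\leqslant Lh$, and consider an evaluated box with $\rho\leqslant\rho_\kappa$. By Lemma 4, (6) holds. In particular $\alpha(\widetilde A)<\gamma$. Fix $s=\gamma+j\omega$ and operators $X_i$ with $\|X_i\|\leqslant2$.

1) Put $\varphi(w)=\det(sI-\widetilde A(w))$, $\varphi_0=\varphi(0)$ and $\varphi_i=\partial_i\varphi(0)$. By (9), $\varphi/\varphi_0$ is the quotient of two polynomials to which Lemma 5 applies. Hence
$$\sum_{i=1}^m|\varphi_i|\leqslant\tfrac14|\varphi_0|,\qquad|\varphi(w)|\leqslant\frac{e^{1/8}}{2-e^{1/8}}|\varphi_0|\leqslant2|\varphi_0|\quad\text{for }|w|_\infty\leqslant1 .$$
At the point $w$ corresponding to $\cos c$ we have $|\varphi(w)|\geqslant\epsilon^n$, because $a(c)\leqslant\gamma-\epsilon$. So $|\varphi_0|\geqslant\epsilon^n/2$. The operator $\Phi=\varphi_0I+\sum_{i=1}^m\varphi_iX_i$ is therefore invertible, with $\|\Phi^{-1}\|\leqslant2/|\varphi_0|\leqslant4\epsilon^{-n}$.

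2) Since $\ell_i\leqslant\rho$, we have $\widetilde B,\widetilde C=O(\rho^{1/2})$ and $\widetilde D=O(\rho)$. For small $\rho$, the operator $I-\widetilde DX$ is invertible, and
$$\widetilde A(X):=\widetilde A+\widetilde BX(I-\widetilde DX)^{-1}\widetilde C=\widetilde A+\sum_{i=1}^m\widetilde A_i\otimes X_i+O(\rho^2),$$
where $\widetilde A_i=\partial_i\widetilde A(0)=O(\rho)$. In particular $\|\widetilde A(X)\|\leqslant R$ for a constant $R$, and $sI-\widetilde A(X)$ is invertible if $|s|>R$.

3) Let $|s|\leqslant R$, and let $Q(w)$ be the adjugate of $sI-\widetilde A(w)$. Then $Q_0=Q(0)=O(1)$ and $Q_i=\partial_iQ(0)=O(\rho)$. Put $\widehat Q=Q_0\otimes I+\sum_{i=1}^mQ_i\otimes X_i$. Comparing constant and linear terms in $(sI-\widetilde A(w))Q(w)=\varphi(w)I$ gives
$$(sI-\widetilde A(X))\,\widehat Q=I_n\otimes\Phi+O(\rho^2).$$
The same holds for the product in the reverse order. By 1), there is a constant $c_0>0$ such that both products are invertible when $\rho\leqslant c_0\epsilon^{n/2}$. Then $sI-\widetilde A(X)$ is invertible.

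4) Taking Schur complements in (8), with $X$ in place of $W$, shows that $I-\widetilde M(s)X$ is invertible. By Lemma 7, (10) is solvable. So every evaluated box with $\rho\leqslant\min\{\rho_\kappa,c_0\epsilon^{n/2}\}$ is pruned. As $n\geqslant2$, Lemma 3 gives the claim.

*Proof of (c).* 1) Consider the chain of length $n'$ given by
$$\dot x_k=-x_k+x_{k+1}\quad(k<n'),\qquad\dot x_{n'}=-x_{n'}+\sum_{i=1}^m\delta_i\Big(\sum_{k>i}y_k-\sum_{k<i}y_k\Big).$$
We complete it in one of two ways.

- In the first system, $y_i=\delta_ix_1$ and $n'=n$. Put $d=n$.
- In the second, $\dot y_i=-y_i+\delta_ix_1$ and $n'=n-m$. Put $d=n-m+1$.

Both have the form (1) with $q_i=(x_1,\sum_{k>i}y_k-\sum_{k<i}y_k)$ and $p_i=\delta_iq_i$. In the first, $y_i$ is the first component of $p_i$, and $(D\Delta)^2=0$. In the second, $D=0$. Both are thus well-posed everywhere, and $d\geqslant2$.

2) Replace $\delta_i$ by square matrices $Y_i$, and the scalar signals by vectors. Look for solutions proportional to $e^{st}$ with $\lambda=s+1\neq0$. All signals are then determined by $x_1$, and the only remaining equation is
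$$\lambda^dx_1=\sum_{i<k}(Y_iY_k-Y_kY_i)\,x_1. \tag{11}$$
For scalar parameters the right side vanishes. So $-1$ is the only eigenvalue of $A(\delta)$.

3) Suppose a box has $\ell_i\ell_k\geqslant(\sqrt2\,\epsilon)^d$ for some $i<k$. For $0<\tau\leqslant1$ take
$$X_i=\tau\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad X_k=\tau\begin{bmatrix}1&0\\0&-1\end{bmatrix},$$
let the other $X_l$ be zero, and put $Y_l=\bar\delta_lI+\ell_lX_l$ for all $l$. The matrix on the right of (11) has eigenvalues $\pm2j\tau^2\ell_i\ell_k$. Hence (11) has a solution $x_1\neq0$ for
$$\lambda=(2\tau^2\ell_i\ell_k)^{1/d}e^{j\pi/(2d)} .$$
Since $\cos\frac\pi{2d}\geqslant1/\sqrt2$, we can choose $\tau$ with $\operatorname{Re}\lambda=\epsilon$. Then $s=\gamma+j\omega$ with $\gamma=-1+\epsilon$ and $\omega>0$.

Under (7), this solution satisfies $\widetilde p=X\widetilde q$ and $\widetilde q=\widetilde M(s)\widetilde p$. Moreover $\widetilde p\neq0$, because the state is nonzero and $s$ is not an eigenvalue of $\widetilde A$. By Lemma 6, (10) is not solvable at $\omega$, and the box is not pruned.

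4) A pruned box therefore has $\ell_i\ell_k<(\sqrt2\,\epsilon)^d$ for all $i<k$. Multiplying these inequalities gives $\prod_i\ell_i<(\sqrt2\,\epsilon)^{md/2}$. The left side is the fraction of the volume of $[-1,1]^m$ occupied by the box, and the bounds follow. □

**Remark 3.** Part (c) holds for every branching and ranking rule. It covers the three tests of [19], which are consistent [19, Proposition 2 and Lemma 5]. So consistency alone cannot give the rate of Theorem 2. The bound also survives when certified frequency bands are inherited from larger boxes, as in [19, section 6]. Indeed, the spectrum of $Y_l$ lies in the $l$th edge of any larger box, so step 3) excludes (10) for that box at the same frequency.

**Remark 4.** The first example in (c) is a redundant representation of a constant matrix, and serves to show that the exponent in (b) is exact. The second is affine with minimal $r_i$, since $\partial A/\partial\delta_i$ has rank 2. It uses the classical fact that a space of nilpotent matrices need not be simultaneously triangularizable [14]. For $m=2$ and $n=10$, the tests of [19] need at least $(\sqrt2\,\epsilon)^{-9}$ boxes on this system, while $\mathscr P_{\rm c}$ and $\mathscr P_{\det}$ need $O(\epsilon^{-2})$.

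## 6. Optimality

By a *local method* we mean a deterministic algorithm which is given $n,m,L,\epsilon$ and learns about the system only through queries. A query is a point $\delta\in[-1,1]^m$, chosen adaptively. The answer is the germ of $\alpha(A(\cdot))$ at $\delta$, which includes its value and all derivatives or subgradients. Algorithm 1 with $\mathscr P_{\rm c}$, a fixed ranking rule and no local solver is a local method which uses values only.

The next proof is an adversary argument in the tradition of [17]. To obtain the factor $n^m$, we must hide a peak in a cube which already contains many queries.

**Theorem 4.** *Let $n\geqslant3$, $b=m+9$ and $0<\epsilon\leqslant L/(4b^3)$. Suppose a local method returns a value in $[\alpha^*-\epsilon,\alpha^*]$ for every system (1) with $n$ states, $m$ parameters and arbitrary $r_i$ for which $(1,L)$ is admissible. Then on some such system it makes at least*
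$$\left(\frac{nL}{64\,m\,b^3\,\epsilon}\right)^m$$
*queries.*

*Proof.* 1) Rescaling time, we may assume $L=b$. Put
$$T=4b^2,\qquad J=\Big\lfloor\frac1{T\epsilon}\Big\rfloor,\qquad k=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad d=\Big\lfloor\frac k{2m}\Big\rfloor .$$
Since $T\epsilon\leqslant1$ and $k\geqslant n/4$, we have
$$J(d+1)\geqslant\frac1{2T\epsilon}\cdot\frac n{8m}=\frac{nL}{64mb^3\epsilon}.$$
Run the method on $A(\delta)\equiv0$, where its output is at most $0$. Suppose it makes fewer than $J^m(d+1)^m$ queries. The box $[-1,1]^m$ contains $J^m$ disjoint open cubes of half-width $T\epsilon$. One of them, with center $\delta^0$, contains fewer than $(d+1)^m$ queries. Write $x=(\delta-\delta^0)/\epsilon$.

2) By counting dimensions, there is a nonzero real polynomial $g(x)$, of degree at most $d$ in each variable, which vanishes at all queries with $|x|_\infty<T$. Normalize it so that $\max_{[-1,1]^m}|g|=g(x^0)=1$ for some $x^0\in[-1,1]^m$.

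A univariate polynomial of degree at most $d$ which is bounded by 1 on $[-1,1]$ is bounded by $(|t|+\sqrt{|t|^2+1})^d$ at $t\in\mathbb C$, by Bernstein's growth inequality. Applying this in each variable, and using $md\leqslant k/2$, we get
$$|g(x)|\leqslant\big(3\max\{1,|x|_\infty\}\big)^{k/2}\qquad(x\in\mathbb C^m).$$

Let $A(\delta)$ be the direct sum of a zero matrix of size $n-2k\geqslant1$ and the companion matrix of
$$P(s)=\Big((s+\epsilon)^2+\epsilon^2\sum_ix_i^2\Big)^k-(b\epsilon^2)^kg(x).$$
Its entries are real polynomials in $\delta$, so it has a representation (1) which is well-posed on $\mathbb C^m$. The roots of $P$ are the numbers $s=\epsilon(y-1)$ with
$$y^2+\sum_ix_i^2=\zeta,\qquad\zeta^k=b^kg(x). \tag{12}$$
In particular $|\zeta|\leqslant b\,(3\max\{1,|x|_\infty\})^{1/2}$.

3) The pair $(1,b)$ is admissible. Indeed, for $\delta\in\cos S_1$ we have $|x|_\infty\leqslant3/\epsilon$. So (12) gives $|\epsilon y|^2\leqslant9m+3b\leqslant b^2$, and $0\leqslant a\leqslant b$ on $S_1$.

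4) At every query, all roots of $P$ have negative real part. If $|x|_\infty<T$, then $\zeta=0$ and $\operatorname{Re}y=0$. If $|x|_\infty\geqslant T$, let $R\geqslant|x|_\infty$ be the Euclidean norm of $x$. Then $|y-jR|\,|y+jR|=|\zeta|$. One of these factors is at least $R$, and both are at least $|\operatorname{Re}y|$. Hence
$$|\operatorname{Re}y|\leqslant|\zeta|/R\leqslant b\sqrt{3/T}<1 .$$
By continuity of the roots, and because of the zero block, $\alpha(A(\cdot))$ vanishes near every query. The method thus receives the same answers as before and returns a value at most $0$.

5) At $x=x^0$ we may take $\zeta=b$ and $y=(b-\sum_i(x_i^0)^2)^{1/2}\geqslant3$ in (12). So $\alpha^*\geqslant2\epsilon$, and the output is wrong. □

## 7. Conclusion

For a well-posed system, branch and bound certifies the worst-case spectral abscissa with $O(\epsilon^{-m})$ evaluations, as for a Lipschitz function, although the abscissa may be only Hölder continuous. For fixed $m$, $n\geqslant3$, $h=1$ and small $\epsilon$, Theorems 1 and 4 determine the complexity of deterministic local methods as $\Theta((nL/\epsilon)^m)$. With repeated parameters, the $\mu$-upper bound can force an exponent which grows with the number of states. This loss disappears when the center test is added to it in Algorithm 1.

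These are worst-case statements, and we have not compared the tests numerically. It would be useful to have estimates of $L$ which exploit the structure of the system, and to obtain similar bounds for the distance to instability.
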